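\documentclass[11pt,draftcls,onecolumn]{IEEEtran}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\def\opt{\mathsf{OPT}}
\def\bbE{\mathbb{E}}
\def\eps{\varepsilon}
\def\El{\mathsf{E}}
\def\In{\mathsf{I}}

\begin{document}
\title{Order-Optimal Scheduling for Multi-Phase Parallelizable Jobs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Online flow time minimization on $N$ divisible servers is considered, without resource augmentation, for jobs that alternate between two phases. With $k$ servers, a job runs at speed $k^{1/\alpha}$, $\alpha>1$, in an elastic phase, and at speed $\min\{1,k^{1/\alpha}\}$ in an in-elastic phase. Vaze (2022) obtained a competitive ratio that depends only on $\alpha$, with a bound of $636$ for $\alpha=2$. Let $q=\alpha/(\alpha-1)$. When jobs are revealed on arrival, the optimal competitive ratio is shown to be $\Theta(q)$ for every $N\ge3$: an SRPT based algorithm achieves $3.36(q+1)$, and every randomized algorithm has ratio $\Omega(q)$. A blind algorithm, which observes neither sizes nor phases, is shown to have ratio below $2.37$ for $\alpha\ge2$, tending to $1$ as $\alpha\to\infty$. Finally, for $N\ge q$, the optimal ratio of blind algorithms is shown to be $\Theta((q/\ln q)^2)$ as $\alpha\to1$.
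\end{abstract}

\section{Introduction}
A data center has to decide continually how to divide its servers among parallelizable jobs, and a standard objective is the sum of the response times, or flow time. The benefit of parallelism is commonly modelled by the speedup function $k^{1/\alpha}$, where $k$ is the number of servers given to a job and $\alpha>1$. Many jobs, such as database queries, also contain stretches in which they cannot use more than one server \cite{bergphase}. A job is then a sequence of \emph{elastic} (parallelizable) and \emph{in-elastic} (sequential) phases.

Vaze \cite{vaze} studied this two-phase problem with arbitrary arrival times and phase sizes, and proved that a competitive ratio depending only on $\alpha$ is achievable. In this paper, we ask how small that ratio can be. The answer is best expressed through the conjugate exponent
$$q=\frac{\alpha}{\alpha-1},$$
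which grows without bound as the elastic phases approach full parallelizability.

\subsection{Prior Work}
\subsubsection{Single Phase}
For elastic jobs that are all present at time $0$, the algorithm heSRPT is optimal \cite{hesrpt}. With online arrivals, Vaze and Nair \cite{vazenair} proved a constant competitive ratio, at most $345$ for $2\le\alpha\le3$. Stochastic arrivals with several speedup functions have recently been treated in the mean field limit \cite{meanfield}. The situation is different if speed is linear in the allocation below one server. The competitive ratio then grows logarithmically with the range of job sizes, both for sequential jobs on parallel machines \cite{lr} and for jobs of intermediate parallelizability \cite{impt}.

\subsubsection{Multiple Phases}
For arbitrary non-decreasing sub-linear speedup functions, equal sharing (EQUI) is constant competitive with any fixed speed above $2$ \cite{edmonds}. Sharing among the latest arrivals (LAPS) is constant competitive with any fixed speed above $1$ \cite{laps}. Without extra speed, Edmonds \cite{edmonds} bounded the ratio of EQUI when all phases are strictly sub-linear. That condition holds in the model of Section \ref{sec:model}. The resulting bound is exponential in $q$; in the form quoted in \cite{vaze} it is $2^q$, which is $4$ for $\alpha=2$.

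For the two-phase problem, an optimal policy is known under Markovian assumptions \cite{bergphase}. The work closest to ours is \cite{vaze}, whose algorithm \textsc{Fractional-LCFS} uses the current phase of each job but not its size. Its bound is $636$ for $\alpha=2$, and grows at least as fast as $(q/\ln q)^3$ (Remark \ref{rem:compare}). We are not aware of an earlier lower bound for this problem that is quantitative in $\alpha$.

\subsection{Our contributions}
We improve the main theorem of \cite{vaze} in three ways.
\begin{itemize}
\item We give an algorithm that uses neither sizes nor phases, and whose guarantee is better than that of \cite{vaze} for every $\alpha>1$ and every $N$. Its ratio is below $2.37$ for $\alpha=2$ and below $1.61$ for $\alpha=3$ (Theorem \ref{thm:lcfs}).
\item In the model of \cite{vaze}, where sizes and phases are revealed on arrival, we determine the optimal ratio up to an absolute constant for all $\alpha>1$ and $N\ge3$. An algorithm that uses remaining sizes and current phases achieves $(2+e/2)(q+1)$ (Theorem \ref{thm:srpt}). Every online algorithm, even a randomized one, has ratio $\Omega(q)$ (Theorem \ref{thm:lb}).
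\item We determine the cost of seeing neither sizes nor phases. For large $q$ and $N\ge q$, the optimal ratio of such algorithms is $\Theta((q/\ln q)^2)$ (Theorem \ref{thm:blind}).
\end{itemize}
The upper bounds build on the potential functions of \cite{laps,vazenair,vaze} and \cite{bcp}. Both lower bounds come from one nested construction. Forcing unfinished jobs at many time scales is an idea of Leonardi and Raz \cite{lr}. The additional difficulty here is that an algorithm with more unfinished jobs can run at a higher total speed.

\section{System Model}\label{sec:model}
We use the model of \cite{vaze}. Throughout, we write
$$p=1/\alpha,\qquad \eps=1-p=1/q,\qquad\text{so that } pq=q-1,$$
and $x^+=\max\{x,0\}$. There are $N$ servers, which can be divided arbitrarily and reallocated at any time. A job that holds $k$ servers is said to have \emph{share} $k/N$.

Finitely many jobs arrive over time. Each is a finite sequence of phases, which must be completed in order. A phase has a positive size and a speedup function $\Gamma$, and is processed at speed $\Gamma(k)$ when the job holds $k$ servers. The size of a job is the sum of the sizes of its phases. In the \emph{two-phase problem},
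\begin{equation}\label{eq:speed}
\Gamma(k)=k^p\ \text{ (elastic)},\qquad \Gamma(k)=\min\{1,k^p\}\ \text{ (in-elastic)}.
\end{equation}
If $n(t)$ is the number of outstanding jobs at time $t$, the flow time is $F=\int n(t)\,dt$.

\begin{remark}
In \eqref{eq:speed}, both phases run at speed $k^p$ for $k<1$. This is the convention used by the algorithm and the analysis in \cite{vaze}. If the in-elastic speed were $\min\{1,k\}$, the problem would contain flow time minimization on $N$ parallel machines, for which no constant ratio is possible when $N\ge2$ \cite{lr}.
\end{remark}

Two of our upper bounds hold more generally. Call $\Gamma:[0,\infty)\to[0,\infty)$ \emph{$\alpha$-sub-linear} if it is non-decreasing, and $\Gamma(k)/k^p$ is positive and non-increasing for $k>0$. This is the strict sub-linearity of \cite{edmonds}, and both functions in \eqref{eq:speed} satisfy it.

\section{Metric}
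Let $\opt$ be an optimal offline schedule on the same $N$ servers, with $n_o(t)$ outstanding jobs at time $t$ and flow time $F_o$. The competitive ratio of an algorithm is the supremum of $F/F_o$ over all inputs. For a randomized algorithm, $F$ is replaced by its expectation, and the input is fixed in advance.

All algorithms know $\alpha$ and $N$. An \emph{online} algorithm learns all the phases of a job, with their sizes, when the job arrives. A \emph{blind} algorithm observes only arrivals and departures. A blind algorithm may give more than one server to an in-elastic job, in which case the excess is wasted.

\section{Algorithm \textsc{Ranked-LCFS}}
{\bf Scheduling and speed selection:} Number the $n=n(t)$ outstanding jobs $1,\dots,n$ from the earliest arrival to the latest, breaking ties in a fixed order. The job of rank $i$ gets the share
\begin{equation}\label{eq:shares}
x_{i,n}=\frac{i^q-(i-1)^q}{n^q}.
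\end{equation}
These are the shares of heSRPT \cite{hesrpt}, with arrival order in place of size order. Shares of this form were also used, with speed augmentation, in the ranked processor sharing of \cite{selfish}.

\begin{theorem}\label{thm:lcfs}
For any $\alpha>1$ and any $N$, if all phases are $\alpha$-sub-linear, and in particular for the two-phase problem, the blind algorithm \textsc{Ranked-LCFS} has competitive ratio at most
$$K(\alpha)=\frac1{2-\mu},\qquad \mu=\max\{a+b:\ a,b\in[0,1],\ a^{q^2}+b^q\le1\}.$$
The function $K$ is non-increasing, $K(2)<2.37$, $K(3)<1.61$, and $K(\alpha)\le q^2$. In particular, $K(\alpha)\to1$ as $\alpha\to\infty$.
\end{theorem}
The proof is in Appendix \ref{app:lcfs}.

\begin{remark}\label{rem:compare}
The bound of \cite{vaze} has parameters $\beta,\theta,\gamma\in(0,1)$. It exceeds $1/(\gamma\Delta)$, where $\Delta=(1-\beta)(\beta-\theta-\gamma)\beta^{-p}-\gamma^\eps$ is required to be positive. With $y=\gamma/\beta$, we have $0<\Delta\le(1-\beta)(1-y)-y^\eps$. So each of $\Delta,\beta,y$ is less than $1-y^\eps\le\eps\ln(1/y)$. For every admissible choice of parameters, that bound therefore exceeds
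$$\frac{q^2}{y\ln^2(1/y)}\ge\frac{e^2q^2}{4}>K(\alpha).$$
For large $q$, the inequality $y<\eps\ln(1/y)$ forces $y\le(\ln q)/q$, and the bound is $\Omega((q/\ln q)^3)$.
\end{remark}

{\it Discussion:} The algorithm takes no precaution against wasting servers on in-elastic jobs. The phases enter only through the potential function, which prices each unit of work on which the algorithm lags according to the speedup function of that unit. A job then either behaves like an elastic job, or can be charged directly to the flow time of $\opt$. This removes the case distinctions of \cite{vaze} and the losses that come with them.

\section{Algorithm \textsc{Fractional-SRPT}}
When $\alpha$ is close to $1$, it pays to use sizes and phases. Let $\beta=2/(q+1)$.

{\bf Scheduling and speed selection:} List the $n=n(t)$ outstanding jobs in increasing order of total remaining size. Break ties in favour of jobs in an elastic phase, and then in a fixed order. A job \emph{requests}
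$$\frac N{\beta n}\ \text{ servers if it is elastic},\qquad \min\Big\{1,\frac N{\beta n}\Big\}\ \text{ servers if it is in-elastic}.$$
Going down the list, give each job the smaller of its request and the number of servers still available.

A job can be faster than one listed before it only if it is elastic and the earlier one is in-elastic. Hence, between arrivals and phase completions, each pair of jobs changes order at most once. The schedule is thus well defined and piecewise constant.

\begin{theorem}\label{thm:srpt}
For any $\alpha>1$ and any $N$, the competitive ratio of \textsc{Fractional-SRPT} for the two-phase problem is at most $(2+e/2)(q+1)<3.36(q+1)$.
\end{theorem}
The proof is in Appendix \ref{app:srpt}.

\section{Optimality of the Competitive Ratios}
The next result shows that Theorem \ref{thm:srpt} is optimal up to an absolute constant when $N\ge3$.

\begin{theorem}\label{thm:lb}
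There is an absolute constant $c>0$ such that, for every $\alpha>1$ and $N\ge3$, every randomized online algorithm for the two-phase problem has competitive ratio at least $cq$. This holds even if each job has at most three phases.
\end{theorem}

Blind algorithms cannot match this order, and among them the optimal order is attained by LAPS \cite{laps}. With parameter $\beta$, LAPS divides the servers equally among the $\lceil\beta n(t)\rceil$ most recently arrived outstanding jobs.

\begin{theorem}\label{thm:blind}
(a) For any $\alpha>1$ and any $N$, if all phases are $\alpha$-sub-linear, then LAPS with $\beta=\frac12(1-pq^{-1/(q-1)})$ has competitive ratio at most $\beta^{-2}$. As $\alpha\to1$, this is $(4+o(1))(q/\ln q)^2$.

(b) There are absolute constants $c',q_0>0$ such that, for $q\ge q_0$ and $N\ge q$, every randomized blind algorithm for the two-phase problem has competitive ratio at least $c'(q/\ln q)^2$. This holds even if each job has at most three phases.
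\end{theorem}
The proofs are in Appendices \ref{app:lb} and \ref{app:blind}. The constants $c,c'$ that they give are very small, and we have not optimized them.

{\it Discussion:} Both lower bounds nest a small random instance at many time scales, called levels. $\opt$ finishes each small instance before the next begins. The algorithm is forced either to waste capacity or to pass it to jobs of a coarser level. It can make up for this by running $b$ jobs together, which multiplies its total speed by $b^{\eps}\approx1+\eps\ln b$. We weight the levels geometrically, so that passing capacity to a coarser level costs more than a small $b$ can recover. The algorithm must then keep jobs waiting at many levels at once.

\section{Conclusions}
For two-phase jobs on at least three servers, we showed that the optimal online competitive ratio is $\Theta(\alpha/(\alpha-1))$. For $\alpha\ge2$, a ratio below $2.37$ is achievable with no information about sizes or phases. As $\alpha\to1$, with $N\ge q$, the lack of this information raises the optimal ratio to $\Theta((q/\ln q)^2)$. For algorithms that see current phases but not sizes, as \textsc{Fractional-LCFS} does, our results place the optimal order between $q$ and $(q/\ln q)^2$, and we leave its exact value open. Our lower bounds also do not cover $N\le2$.

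\appendices
\section{Proof of Theorem \ref{thm:lcfs}}\label{app:lcfs}
A \emph{rank rule} is given by numbers $x_{i,n}\ge0$ with $\sum_{i=1}^nx_{i,n}=1$. It gives share $x_{i,n}$ to the $i$-th earliest of the $n$ outstanding jobs. The following lemma, proved in Appendix \ref{app:rank}, reduces its analysis to an inequality that does not involve phases.

\begin{lemma}\label{lem:rank}
Suppose that $\kappa>0$ and $0<g_1\le g_2\le\cdots$ satisfy
\begin{equation}\label{eq:rank}
n+\Big(\sum_{i\in V}g_i^q\Big)^{1/q}-\sum_{i\le n,\ i\notin U}g_ix_{i,n}^p\le\kappa(|U|+|V|)
\end{equation}
for all $n\ge1$ and all $U,V\subseteq\{1,\dots,n\}$. Then the rank rule is $\kappa$-competitive when all phases are $\alpha$-sub-linear.
\end{lemma}

\begin{proof}[Proof of Theorem \ref{thm:lcfs}]
If $a,b\in[0,1]$ and $a^{q^2}+b^q\le1$, Bernoulli's inequality gives
$$1\ge2-q^2(1-a)-q(1-b)\ge2-q^2(2-a-b).$$
Thus $2-\mu\ge q^{-2}$, and $K=K(\alpha)\le q^2$.

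The function $f(a,b)=(1-b^q)^{1/q}-a^q$ is concave on $[0,1]^2$, and $\mu$ is the maximum of $a+b$ subject to $f\ge0$. Since $f(0,0)>0$, Lagrange duality gives $\lambda\ge0$ with
\begin{equation}\label{eq:dual}
a+b+\lambda f(a,b)\le\mu\qquad\text{on }[0,1]^2.
\end{equation}
As $\mu<2$, we have $\lambda>0$.

Let $d_i=i^q-(i-1)^q$, which increases with $i$, and let $g_i=\lambda Kd_i^{1/q}$. By \eqref{eq:shares}, $g_ix_{i,n}^p=\lambda Kd_i/n^{q-1}$. Given $U$ and $V$, put $a=1-|U|/n$ and $b=1-|V|/n$. Since $d_i$ is increasing,
$$\sum_{i\le n,\ i\notin U}d_i\ge(an)^q,\qquad\sum_{i\in V}d_i\le n^q(1-b^q).$$
By \eqref{eq:dual}, the left side of \eqref{eq:rank} is therefore at most
$$n\big(1+\lambda Kf(a,b)\big)\le n\big(1+K(\mu-a-b)\big)=nK(2-a-b)=K(|U|+|V|).$$
Lemma \ref{lem:rank} now gives the ratio $K$.

The set defining $\mu$ shrinks as $\alpha$ grows, so $K$ is non-increasing. Finally, $\mu$ is the maximum on $[0,1]$ of the concave function $H(a)=a+(1-a^{q^2})^{1/q}$, and so $\mu\le H(a)+|H'(a)|$ for every $a\in(0,1)$. For $\alpha=2$, we have $H(0.746)<1.5769$ and $|H'(0.746)|<0.001$. For $\alpha=3$, we have $H(0.64)<1.3778$ and $|H'(0.64)|<0.001$. These give $K(2)<2.37$ and $K(3)<1.61$.
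\end{proof}

\section{Proof of Theorem \ref{thm:srpt}}\label{app:srpt}
Measure work in units of $N^p$. A job with share $x$ then has speed $x^p$ if it is elastic, and $\min\{x,1/N\}^p$ if it is in-elastic. Under \textsc{Fractional-SRPT}, the speed is always $x^p$.

Call a job \emph{saturated} if it is in-elastic and the algorithm gives it exactly one server. Let $s(t)$ be the number of saturated jobs. A saturated job does in-elastic work at the largest possible speed, so the total time for which a job is saturated is at most its response time under $\opt$. Hence
\begin{equation}\label{eq:sat}
\int s(t)\,dt\le F_o.
\end{equation}

{\bf Potential function.} Let $n(t,w)$ and $n_o(t,w)$ be the numbers of outstanding jobs of remaining size at least $w$ with the algorithm and with $\opt$, respectively. Let $G(k)=\sum_{i=1}^ki^p$ for integers $k\ge1$, and $G(k)=0$ for $k\le0$. We use a potential of the type introduced in \cite{bcp},
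$$\Psi(t)=\int_0^\infty G\big(n(t,w)-n_o(t,w)\big)\,dw.$$
It is non-negative and initially zero. An arrival changes both counts equally, and a departing job has remaining size zero. So $\Psi$ has no jumps, and it is Lipschitz in $t$. Its drift is bounded in Appendix \ref{app:drift} as follows.

\begin{lemma}\label{lem:drift}
For almost every $t$,
$$\beta^{-\eps}\,\frac{d\Psi}{dt}\le-\frac{n(t)}{q+1}+s(t)+\Big(1+\frac e2\Big)n_o(t).$$
\end{lemma}

Integrating and using \eqref{eq:sat} gives $F/(q+1)\le(2+e/2)F_o$, which proves Theorem \ref{thm:srpt}.\qed

\section{Proof of Theorem \ref{thm:lb}}\label{app:lb}
We keep the units of Appendix \ref{app:srpt}, and put $\nu=1/N$. Write $\El(w)$ for an elastic phase of size $w$, and $\In(d)$ for an in-elastic phase of size $d\nu^p$. The phase $\In(d)$ takes time at least $d$, and exactly $d$ with share $\nu$. Since $x^p\ge x$ on $[0,1]$, an elastic phase can be run at speed $x$ using share at most $x$.

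\subsection{The nested input}
A \emph{gadget of length $\ell$} is a random set of at most four jobs with the following properties. In every outcome, each job has size at most $\ell$ and arrives in $[0,9\ell/11]$, and some schedule finishes all the jobs by time $\ell$. Scaling all times and sizes by one factor preserves these properties.

Fix a gadget and an integer $1\le D\le q$. Let $r=\lceil q^5\rceil$, $R=r^2$, and $B_j=R^{D-j+1}$ for $1\le j\le D$. A \emph{level-$j$ block} begins with an independent copy of the gadget, scaled to length $1/B_j$. The jobs of this copy are said to have level $j$. If $j>1$, the block continues with a \emph{run} of $R$ consecutive level-$(j-1)$ blocks. The input is a run of $R$ level-$D$ blocks.

There are $B_j$ level-$j$ blocks, and by induction each has length $j/B_j$. Let $T_j$ be the union of the time intervals of the level-$j$ gadgets. Each $T_j$ has measure $1$, and the level-$i$ blocks cover exactly $T_1\cup\dots\cup T_i$. Finishing each gadget within its own interval shows that, in every outcome,
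\begin{equation}\label{eq:opt}
F_o\le4D.
\end{equation}
A randomized algorithm is a distribution over deterministic ones. So a lower bound on $\bbE[F]/(4D)$ that holds for all deterministic algorithms is a lower bound on the randomized competitive ratio. The same is true within the class of blind algorithms.

Fix a deterministic algorithm. A job with share $x$ receives \emph{nominal work} at rate $x^p$, whatever its phase. A job is \emph{left over} at the end of a block if it arrived earlier and is still unfinished. A level-$j$ job is \emph{late} if it is left over at the end of the run of level-$j$ blocks in which it arrived. A level-$j$ job that is not late is processed entirely inside level-$j$ blocks. Define
\begin{itemize}
\item $b_j$: the expected number of level-$j$ jobs left over at the end of a level-$j$ block, averaged over the $B_j$ blocks;
\item $u_j$: the expected integral over $T_j$ of one minus the total share of the level-$j$ jobs;
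\item $W_j$: the expected nominal work received by level-$j$ jobs inside level-$j$ blocks.
\end{itemize}

\begin{lemma}\label{lem:nest}
For any gadget and any deterministic algorithm, the following hold.
\begin{enumerate}
\item[(i)] $\bbE[F]\ge\frac2{11}\sum_jjb_j$.
\item[(ii)] The expected number of level-$j$ jobs that are outstanding at some time in a level-$j$ block, averaged over these blocks, is at most $b_j+4$.
\item[(iii)] If $b_j+4\le q^4$, the expected number of late level-$j$ jobs is at most $\eps B_j$. Their expected total size is then at most $\eps$.
\item[(iv)] If $1\le A\le q-1$ and $\rho=e^{-(A+1)/q}$, then
\begin{equation}\label{eq:master}
\sum_{j=1}^D\rho^j\Big[W_j(b_j+4)^{-\eps}-1-\eps+\frac{A\eps}2u_j\Big]\le0.
\end{equation}
\end{enumerate}
\end{lemma}
The proof is in Appendix \ref{app:nest}. We use the construction only for large $q$. If $b_j+4>q^4$ for some $j$, then (i) gives $\bbE[F]/(4D)=\Omega(q^3)$, which is more than either lower bound requires. We may therefore assume that
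\begin{equation}\label{eq:small}
b_j+4\le q^4\qquad\text{for all }j.
\end{equation}

\subsection{A gadget against online algorithms}
Let $N\ge3$ and $h=1-\nu\in[2/3,1)$. At time $0$, release
$$X=\big(\El(2),\In(1),\El(3h)\big),\qquad Y=\big(\El(h),\In(7),\El(1)\big).$$
Toss a fair coin. On heads, release the job $\El(4h)$ at time $6$. On tails, release $\El(4h-2)$ at time $2$ and $\El(2)$ at time $9$. The right choice is to start with $X$ on heads and with $Y$ on tails, but the algorithm has to choose before it learns the outcome.

\begin{lemma}\label{lem:gadget}
This is a gadget of length $11$, and its jobs have total size at least $11$. Consider any deterministic online algorithm that gives in-elastic jobs share at most $\nu$, started after any history that is independent of the coin. If $x(t)$ is the total share it gives to the jobs of the gadget, then
$$\bbE\int_0^{11}(1-x(t))\,dt\ge\frac16.$$
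\end{lemma}
The proof is in Appendix \ref{app:gadget}.

\begin{proof}[Proof of Theorem \ref{thm:lb}]
Every competitive ratio is at least $1$, so we may assume $q\ge661$. Use the gadget above, with $A=660$ and $D=\lfloor q/661\rfloor$. Then $1/e\le\rho^j\le1$ for $j\le D$.

We may assume that the algorithm never gives an in-elastic job share more than $\nu$, since withdrawing the excess changes no speed. Nominal work then equals actual work. The level-$j$ jobs have total size at least $1$, so Lemma \ref{lem:nest}(iii) gives $W_j\ge1-\eps$. Hence
$$W_j(b_j+4)^{-\eps}\ge1-\eps\ln(b_j+4)-\eps.$$

Averaged over the level-$j$ gadgets, the probability that an earlier level-$j$ job is outstanding when the gadget begins is at most $b_j$. Condition on any history in which there is no such job. By Lemma \ref{lem:gadget}, an expected fraction at least $1/66$ of the capacity during that gadget does not go to level-$j$ jobs. Therefore
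$$u_j\ge\frac{(1-b_j)^+}{66}\ge\frac{1-b_j^{1/3}}{66}.$$
Substituting both estimates in \eqref{eq:master} and dividing by $\eps$,
$$\sum_j\rho^j\big[3-5b_j^{1/3}-\ln(b_j+4)\big]\le0.$$
Since $\ln(1+y)\le3\ln(1+y^{1/3})\le3y^{1/3}$, we have $\ln(b+4)\le\ln4+3(b/4)^{1/3}\le\frac32+2b^{1/3}$. Thus $7\sum_j\rho^jb_j^{1/3}\ge\frac32\sum_j\rho^j$, which gives
$$\sum_jb_j^{1/3}\ge\frac{3D}{14e}\ge\frac D{13}.$$
By H\"older's inequality,
$$\Big(\sum_jb_j^{1/3}\Big)^3\le\Big(\sum_jjb_j\Big)\Big(\sum_jj^{-1/2}\Big)^2\le4D\sum_jjb_j.$$
Lemma \ref{lem:nest}(i) now gives $\bbE[F]=\Omega(D^2)$. By \eqref{eq:opt}, the competitive ratio is $\Omega(D)=\Omega(q)$.
\end{proof}

\section{Proof of Theorem \ref{thm:blind}}\label{app:blind}
\begin{proof}[Proof of part (a)]
We verify \eqref{eq:rank} with $g_i=\beta^{-1-\eps}i^p$ and $\kappa=\beta^{-2}$. The choice of $\beta$ means that $p\eps^{\eps/p}=1-2\beta$. By the weighted AM-GM inequality,
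$$\Big(\sum_{i\in V}g_i^q\Big)^{1/q}\le\frac1\beta\big(\eps^{\eps/p}n\big)^p\Big(\frac{|V|}{\beta\eps}\Big)^\eps\le\frac1\beta\Big((1-2\beta)n+\frac{|V|}\beta\Big).$$
Let $M=\lceil\beta n\rceil$. At least $(M-|U|)^+$ ranks outside $U$ have share $1/M$, and each of them is at least $n-M+1>(1-\beta)n$. Using $M\ge\beta n$ and $(1-\beta)^p\ge1-\beta$,
$$\sum_{i\le n,\ i\notin U}g_ix_{i,n}^p\ge\beta^{-1-\eps}(1-\beta)n^pM^\eps\Big(1-\frac{|U|}M\Big)^+\ge\frac1\beta\Big((1-\beta)n-\frac{|U|}\beta\Big).$$
Together these give \eqref{eq:rank}, and Lemma \ref{lem:rank} applies. Finally, $2\beta=(1+o(1))(\ln q)/q$ as $q\to\infty$.
\end{proof}

\begin{proof}[Proof of part (b)]
We use the nested input and the notation of Appendix \ref{app:lb}, with a different gadget. It has length $2$, and releases at time $0$ the jobs
$$X=\big(\El(\xi),\In(1),\El(1-\xi)\big),\qquad Z=\El(1-\nu),$$
where $\xi$ is uniform on $(0,1)$. Both finish by time $2$ if the elastic phases of $X$ run at speed $1$, and $Z$ runs at speed $1-\nu$ during the in-elastic phase of $X$.

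Put $\delta=\eps\ln q$, $A=224\ln q$ and $D=\lfloor q/(A+1)\rfloor=\Theta(1/\delta)$. Let $q_0$ be large enough that $A\le q-1$ and $\eps\le\delta\le1/8$. Again $1/e\le\rho^j\le1$ for $j\le D$. Fix a deterministic blind algorithm, and assume \eqref{eq:small}.

Call the nominal work that a job receives during its in-elastic phase its \emph{waste}. Let $L_j$ be the expected waste of level-$j$ jobs incurred inside level-$j$ blocks. The elastic phases of level $j$ have total size $1-\nu/2$, and $\nu\le\eps$ because $N\ge q$. So Lemma \ref{lem:nest}(iii) gives $W_j\ge1-2\eps+L_j$. By \eqref{eq:small}, $(b_j+4)^{-\eps}\ge1-4\delta\ge1/2$. Hence $W_j(b_j+4)^{-\eps}\ge1-6\delta+L_j/2$, and \eqref{eq:master} yields
\begin{equation}\label{eq:blindmaster}
\sum_j\rho^j\big[L_j/2+112\,\delta u_j-7\delta\big]\le0.
\end{equation}

We next bound $L_j$ from below. Let $\sigma=1/(2B_j)$. A level-$j$ copy $J$ of $X$ has total elastic size $\sigma$, and its in-elastic phase lasts for time at least $\sigma$. Cut each level-$j$ gadget interval into two \emph{windows} of length $\sigma$. For a window $I$, let $v_{J,I}$ be the part of the first $\sigma$ units of nominal work of $J$ that is received in $I$. Put $V_j=\bbE\sum_{J,I}v_{J,I}$.

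Fix all the random choices except the value $\xi_J$ belonging to $J$. The job $J$ cannot depart before it has received $\sigma$ units of nominal work. As the algorithm is blind, its allocations up to that moment do not depend on $\xi_J$. Each window $I$ thus corresponds to a fixed subinterval of $[0,\sigma]$, of length $v_{J,I}$, on the scale of nominal work. If $\sigma\xi_J$ falls inside this subinterval, the in-elastic phase begins in $I$ and lasts until at least the end of $I$. The rest of the subinterval is then waste. Averaging over $\xi_J$, the expected waste of $J$ in $I$ is at least $v_{J,I}^2/(2\sigma)$.

By Lemma \ref{lem:nest}(ii), the expected number of pairs with $v_{J,I}>0$ is at most $2B_j(b_j+4)=(b_j+4)/\sigma$. The Cauchy--Schwarz inequality gives
\begin{equation}\label{eq:cs}
V_j^2\le\frac{b_j+4}\sigma\,\bbE\sum_{J,I}v_{J,I}^2\le2(b_j+4)L_j.
\end{equation}

Since $x\le x^p$, the expected nominal work received by level-$j$ jobs in $T_j$ is at least $1-u_j$. We bound this work from above.
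\begin{itemize}
\item The copies of $Z$ receive at most $1/2$ in total.
\item A copy $J$ of $X$ that is not late receives, over its lifetime, $\sigma$ plus its waste, all inside level-$j$ blocks. In $T_j$ it therefore receives at most $\sum_Iv_{J,I}$ plus that waste.
\item A late copy of $X$ receives in $T_j$ at most $\sigma$ plus its waste inside level-$j$ blocks.
\end{itemize}
With Lemma \ref{lem:nest}(iii), this gives $1-u_j\le\frac12+V_j+L_j+\eps$. If $u_j\le1/8$, then $V_j\ge1/8$ or $L_j\ge1/8$. In either case, by \eqref{eq:cs}, $L_j\ge1/(128(b_j+4))$.

Call level $j$ \emph{light} if $b_j+4\le1/(3584\,\delta)$, and \emph{heavy} otherwise. For a light level, $L_j/2+112\,\delta u_j\ge14\delta$, whether or not $u_j\le1/8$. By \eqref{eq:blindmaster}, the heavy levels carry at least half of the weight $\sum_j\rho^j\ge D/e$. So there are at least $D/(2e)$ heavy levels, and for $q_0$ large enough each has $b_j=\Omega(1/\delta)$. Lemma \ref{lem:nest}(i) gives $\bbE[F]=\Omega(D^2/\delta)$. By \eqref{eq:opt}, the competitive ratio is $\Omega(D/\delta)=\Omega((q/\ln q)^2)$.
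\end{proof}

\section{Proof of Lemma \ref{lem:rank}}\label{app:rank}
Let $\Gamma_{j,w}$ be the speedup function of the phase that job $j$ is in once $w$ units of its work are done. Define
$$k_i=N(\kappa/g_i)^\alpha,\qquad\phi_j(i,w)=\frac\kappa{\Gamma_{j,w}(k_i)}.$$
Since $k_i$ is non-increasing in $i$, the weight $\phi_j(i,w)$ is non-decreasing in $i$. For an $\alpha$-sub-linear $\Gamma$ and any $k\ge0$, the ratio $\Gamma(k)/\Gamma(k_i)$ lies between $1$ and $(k/k_i)^p$. Hence, for every share $x$,
\begin{equation}\label{eq:sandwich}
\min\{\kappa,g_ix^p\}\le\phi_j(i,w)\,\Gamma_{j,w}(Nx)\le\max\{\kappa,g_ix^p\}.
\end{equation}

{\bf Potential function.} Let $z_j(t)$ and $z_j^o(t)$ be the work done on job $j$ by the algorithm and by $\opt$, and let $r_j(t)$ be its rank. A job outstanding with the algorithm is \emph{lagging} if $z_j<z_j^o$. Set
$$\Phi(t)=\sum_{j\text{ lagging}}\ \int_{z_j(t)}^{z_j^o(t)}\phi_j(r_j(t),w)\,dw.$$
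An arriving job contributes zero and changes no other rank. A job departing with the algorithm contributes zero and can only lower the other ranks. A departure with $\opt$ causes no jump. Thus $\Phi$ starts at zero, is non-negative, and never jumps up.

Between these events, the contribution of each job is a non-negative Lipschitz function of time. Its derivative therefore vanishes at almost every time at which the job is not lagging. For a lagging job of rank $i$, the derivative is almost everywhere
$$\phi_j(i,z_j^o)\,\Gamma_{j,z_j^o}(Ny_i)-\phi_j(i,z_j)\,\Gamma_{j,z_j}(Nx_{i,n}),$$
where $y_i$ is its share under $\opt$. The first term is absent if $\opt$ has finished the job.

Identify jobs with their ranks. Let $U_0$ be the set of jobs that are not lagging; all of them are outstanding with $\opt$. Split the lagging jobs that are outstanding with $\opt$ into the set $V$ of those with $g_iy_i^p>\kappa$ and the remainder $V'$. Then
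$$|U_0|+|V|+|V'|\le n_o.$$
Let $S$ be the set of lagging jobs with $g_ix_{i,n}^p>\kappa$, and put $U=U_0\cup S$. By \eqref{eq:sandwich},
$$\frac{d\Phi}{dt}\le\sum_{i\in V}g_iy_i^p+\kappa|V'|-\sum_{i\le n,\ i\notin U}g_ix_{i,n}^p-\kappa|S|.$$
As $\sum_iy_i\le1$, H\"older's inequality bounds the first sum by $(\sum_{i\in V}g_i^q)^{1/q}$. Now \eqref{eq:rank} gives
$$n+\frac{d\Phi}{dt}\le\kappa\big(|U|+|V|+|V'|-|S|\big)=\kappa\big(|U_0|+|V|+|V'|\big)\le\kappa n_o.$$
Integrating over time, $F\le\kappa F_o$.\qed

\section{Proof of Lemma \ref{lem:drift}}\label{app:drift}
Write $n,m,s$ for $n(t),n_o(t),s(t)$. The claim is trivial while $n=0$, so let $n\ge1$. Label the jobs in the algorithm's list $n,n-1,\dots,1$, so that job $n$ is the shortest. Let $x_i$ be the share of job $i$. Over a short interval in which the list and the counts do not change, we compute the change in $\Psi$ by reducing the remaining sizes one at a time. We take the algorithm's jobs first, in list order, and then those of $\opt$.

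{\it The algorithm's contribution.} When job $i$ is reduced, jobs $1,\dots,i-1$ have not yet been reduced. At each size $w$ that it passes, the algorithm's count therefore drops by one from a value of at least $i$, while the count of $\opt$ is at most $m$. So the integrand falls by at least $((i-m)^+)^p\ge n^{-\eps}(i-m)^+$. Since $x_i\le1/(\beta n)$, the speed of job $i$ is $x_i^p\ge(\beta n)^\eps x_i$. The algorithm thus decreases $\Psi$ at rate at least
\begin{equation}\label{eq:dec}
\beta^\eps\sum_ix_i(i-m)^+.
\end{equation}

If servers remain unallocated, extend the list by fictitious elastic jobs labelled $0,-1,-2,\dots$, each requesting share $1/(\beta n)$, until $\sum_ix_i=1$. This does not change \eqref{eq:dec}. If $x_i>0$, all the $n-i$ jobs listed before $i$ received their full request. Each of them either is saturated or has share $1/(\beta n)$. Hence $n-i\le s+\beta n\sum_{l>i}x_l$. Since $\sum_ix_i\sum_{l>i}x_l\le1/2$, we obtain $\sum_ix_i(n-i)\le s+\beta n/2$.

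Put $a=1-\beta/2=q/(q+1)$. It follows that \eqref{eq:dec} is at least $\beta^\eps(an-s-m)$.

{\it The contribution of $\opt$.} Reducing a job of $\opt$ raises the integrand by at most $n^p$ at each size passed. By concavity, the total speed of $\opt$ is at most $m^\eps$. So $\opt$ increases $\Psi$ at rate at most
\begin{align*}
n^pm^\eps&=\beta^\eps(an)^p\Big(\frac{a^{-(q-1)}m}\beta\Big)^\eps\\
&\stackrel{(a)}\le\beta^\eps\Big(pan+\frac\eps\beta a^{-(q-1)}m\Big)\ \stackrel{(b)}\le\ \beta^\eps\Big(pan+\frac e2m\Big).
\end{align*}
Here $(a)$ is the weighted AM-GM inequality, and $(b)$ uses $\eps/\beta=1/(2a)$ and $a^{-q}=(1+1/q)^q\le e$. Adding the two contributions and using $a-pa=1/(q+1)$ proves the lemma.\qed

\section{Proof of Lemma \ref{lem:nest}}\label{app:nest}
(i) A level-$j$ job that is left over at the end of a level-$j$ block has been outstanding in that block for time at least $(j-9/11)/B_j\ge2j/(11B_j)$. The level-$j$ blocks are disjoint, so we may sum over blocks and then over levels.

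(ii) Such a job is either one of the at most four jobs of the block's own gadget, or was left over at the end of the preceding level-$j$ block.

(iii) There are $B_j/R$ runs of level-$j$ blocks. So at most $4rB_j/R=4B_j/r$ level-$j$ jobs arrive in the last $r$ blocks of a run. Every other late job is left over at the end of at least $r$ level-$j$ blocks, and the expected number of these jobs is at most $b_jB_j/r$. The total is at most $(b_j+4)B_j/r\le\eps B_j$. Each level-$j$ job has size at most $1/B_j$.

(iv) For $i\ge j$, let $y_{ij}$ be the expected integral over $T_j$ of the total share of the level-$i$ jobs. Then
\begin{equation}\label{eq:cap}
y_{jj}=1-u_j,\qquad\sum_{i>j}y_{ij}\le u_j.
\end{equation}
The set $T_j$ meets every level-$i$ block in measure $1/B_i$. By (ii), the expected integral over $T_j$ of the number of outstanding level-$i$ jobs is at most $b_i+4$. Apply H\"older's inequality jointly over jobs, time and the random input. It shows that the expected nominal work received by level-$i$ jobs in $T_j$ is at most $y_{ij}^p(b_i+4)^\eps$. Summing over $j\le i$ gives $W_i(b_i+4)^{-\eps}\le\sum_{j\le i}y_{ij}^p$, and so
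\begin{equation}\label{eq:swap}
\sum_i\rho^iW_i(b_i+4)^{-\eps}\le\sum_j\rho^j\Big(y_{jj}^p+\sum_{i>j}\rho^{i-j}y_{ij}^p\Big).
\end{equation}

By concavity, $y_{jj}^p\le1-pu_j$. Also, $\sum_{d\ge1}\rho^{dq}=1/(e^{A+1}-1)\le e^{-A}$. By H\"older's inequality with \eqref{eq:cap}, and then the weighted AM-GM inequality,
$$\sum_{i>j}\rho^{i-j}y_{ij}^p\le e^{-A\eps}u_j^p=\big(e^{-A/(q-1)}u_j\big)^p\le pe^{-A/(q-1)}u_j+\eps.$$
Since $1-e^{-z}\ge z/2$ on $[0,1]$ and $p/(q-1)=\eps$, the bracket on the right of \eqref{eq:swap} is at most
$$1+\eps-pu_j\big(1-e^{-A/(q-1)}\big)\le1+\eps-\frac{A\eps}2u_j.$$
This proves \eqref{eq:master}.\qed

\section{Proof of Lemma \ref{lem:gadget}}\label{app:gadget}
Define the \emph{volume} of $\El(w)$ to be $w$, and that of $\In(d)$ to be $d\nu$. Volume never exceeds size. The jobs $X$ and $Y$ have volumes $3+2h$ and $8-6h$, which add up to $11-4h$. The total volume is thus $11$ in both outcomes. There are at most four jobs, and each has size at most $9$ and arrives by time $9$.

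{\it Schedule on heads.} Run the first phase of $X$ at speed $1$ in $[0,2]$. In $[2,3]$, run its in-elastic phase, together with the first phase of $Y$ at speed $h$. Run the in-elastic phase of $Y$ in $[3,10]$. Alongside it, at speed $h$, run the last phase of $X$ in $[3,6]$ and the third job in $[6,10]$. Finish $Y$ in $[10,11]$.

{\it Schedule on tails.} Run the three phases of $Y$ in $[0,h]$, $[h,h+7]$ and $[h+7,h+8]$. Starting at time $h$, run the phases of $X$ consecutively, reserving share $h$ for its elastic phases and running them at speed $h$. This takes time $2/h+4\le7$. The capacity in $[0,9]$ that is not reserved for $X$ and $Y$ totals $9-(11-4h)=4h-2$, and all of it comes after time $h+2/h\ge2$. It therefore suffices for the third job. Run the fourth job in $[9,11]$.

{\it The online algorithm.} The integral of the share given to a phase is at most its volume. This follows from $x\le x^p$ for an elastic phase, and from $x\le\nu^\eps x^p$ for an in-elastic phase, where $x\le\nu$. The state of $X$ and $Y$ at time $2$ does not depend on the coin. In each of the following two cases, we find an outcome of the coin for which $\int_0^{11}(1-x(t))\,dt\ge1/3$.

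Case I: The first phase of $Y$ is complete at time $2$. Consider heads. Only $X$ and $Y$ arrive before time $6$, and $Y$ is in-elastic throughout $(2,6)$. Let $\tau\ge2$ be the time at which $X$ completes its first phase. If $\tau\le5$, both jobs are in-elastic during $(\tau,\tau+1)$, and the integral is at least $1-2\nu\ge1/3$. If $\tau>5$, then $\int_0^5x(t)\,dt\le2+h+5\nu$, and the integral is at least $2-4\nu\ge2/3$.

Case II: The first phase of $Y$ is not complete at time $2$. Consider tails. The last phase of $Y$, which has volume $1$, cannot begin before time $9$. The jobs arriving before time $9$ have total volume $9$. Hence $\int_0^9x(t)\,dt\le8$, and the integral is at least $1$.

The integrand is non-negative and each outcome has probability $1/2$, so the expectation is at least $1/6$.\qed

\end{document}
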